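# The Shape of the Nelder–Mead Simplex in High Dimensions: The Full Lyapunov Spectrum of Two Random Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galántai (2023) and Gugat (2026) gave conditions under which the Nelder–Mead simplex in $\mathbb R^n$ collapses to a point when the operations are random. Their criteria control its size. We ask for its shape and determine the growth rates of all $n$ principal axes for large $n$. Suppose that there are no shrinks, that the replaced vertex is uniformly distributed, and that the step coefficient $\alpha$ is chosen before the vertex, is bounded, and stays away from $0$ and $-1$. Then the growth rate of the $i$th longest axis per $n$ iterations is the average of $(|\alpha|^{\beta_i}-1)/\beta_i$, where $\beta_i=\log\frac{n+1-i}{i}/\log n$. The error is $O(\log\log n/\log n)$, uniformly in $i$, with high probability after $n\log^8n$ iterations. The formula also holds in Galántai's insertion model. For independent steps with a uniformly distributed vertex, standard coefficients and fixed frequencies $p_{\rm e}<p_{\rm c}<2p_{\rm e}$ of expansions and contractions, it shows that $n^{1-\log_2(p_{\rm c}/p_{\rm e})+o(1)}$ axes grow exponentially. We also count the axes that violate Kelley's conditioning hypothesis. The proof replaces the moment of inertia by sums of fractional powers of face volumes.

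**Keywords:** Nelder–Mead simplex method; Lyapunov spectrum; high dimensions; simplex degeneration; log-concave polynomials

**MSC:** 65K10; 90C56; 60B20; 37H15

## 1 Introduction

The Nelder–Mead (NM) method [16] adapts the size and the shape of a simplex to the objective function. The shape is the main obstacle to a convergence theory. In McKinnon's examples [15], the simplices flatten and converge to a nonstationary point. Kelley's convergence theorem [14] excludes such behaviour by assuming that the size of the simplex, multiplied by its condition number, tends to zero. For high dimensions, Gao and Han [11] and Puhan and Bűrmen [18] recommend milder expansions and contractions than the standard ones.

Galántai [9] proposed to choose the operations at random and proved almost sure convergence of the vertices for $n\le6$; see also [10]. Gugat [12] obtained results in every dimension from an exact identity for the moment of inertia $\Phi=\sum_j\|x_j-\bar x\|^2$, where $\bar x$ is the centroid of the vertices. He treated an exchangeable model (R2), in which the replaced vertex is uniformly distributed, and Galántai's shrink-free insertion model (R3). He also pointed out that the identity gives no control of the conditioning [12, Section 10].

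Now $\Phi$ is the trace of the inertia tensor $\sum_j(x_j-\bar x)(x_j-\bar x)^T$. The square roots $r_1\ge\dots\ge r_n$ of its eigenvalues are the *principal axes* of the simplex. How fast does each of them grow or decay, and how many directions does the simplex lose?

In this paper we answer these questions for large $n$. In (R2) without shrinks, with coefficients that are bounded and stay away from $0$ and $-1$, and in (R3), the Lyapunov exponents $\lambda_i=\lim_kk^{-1}\log r_i(S^{(k)})$ satisfy

$$
n\lambda_i=\frac{\mathrm E|\alpha|^{\beta_i}-1}{\beta_i}+O\Big(\frac{\log\log n}{\log n}\Big),\qquad \beta_i=\frac1{\log n}\log\frac{n+1-i}{i}, \tag{1}
$$

uniformly in $i$ (Corollary 6.2). Here $\alpha$ is the coefficient of a step, and $\beta_i$ decreases from $1$ to $-1$. Thus $n\lambda_i$ is asymptotically

- $\mathrm E|\alpha|-1$ for the longest axis,
- $\mathrm E\log|\alpha|$ for all but $o(n)$ axes, and
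- $1-\mathrm E|\alpha|^{-1}$ for the shortest axis.

The intermediate rates occur at indices $i$ for which $i$ or $n+1-i$ is a fractional power of $n$. Theorem 6.1 is a finite-time version of (1), in which the coefficients of the exchangeable model may depend arbitrarily on the past. Section 7 derives the number of growing axes and the number of axes that violate Kelley's hypothesis.

To our knowledge, the earlier results on these models bound only $\lambda_1$, and only from above. Limiting Lyapunov spectra are known for large matrices with independent entries or rotational invariance [13, 17]. The NM matrices have neither property. Closer in spirit are the studies of sparse matrix products by Cook and Derrida [6] and of the top growth rate in mean-field models of multiplicative growth [3, 4]. Our upper bounds use fractional moments, a familiar tool for directed polymers with signed weights [7]. Our lower bound rests on a log-concavity theorem of Anari, Liu, Oveis Gharan and Vinzant [2].

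As in [9, 12], the results concern random idealizations of the method. They are also asymptotic, and our constants give no information for dimensions of practical size.

## 2 Principal axes and random models

Throughout,

$$N=n+1,\qquad L=\log n,\qquad \delta=\frac{\log L}{L}.$$

Let $S=[x_1,\dots,x_N]$ be a nondegenerate simplex in $\mathbb R^n$. The *step* $(j,\alpha)$ replaces $x_j$ by $x_c+\alpha(x_c-x_j)$, where $x_c$ is the centroid of the other vertices. Reflections, expansions, outside contractions and inside contractions (types r, e, oc, ic) have the standard coefficients $1,2,\frac12,-\frac12$. We allow all coefficients with

$$M^{-1}\le|\alpha|\le M,\qquad |1+\alpha|\ge M^{-1} \tag{2}$$

for a fixed $M\ge2$. The letters $c,C$ denote positive constants that depend only on $M$ and may change from line to line. We assume that $n$ is sufficiently large in terms of $M$.

Primes denote quantities after a step. With $b=(1+\alpha)/n$ and $a=-\alpha-b$, a direct calculation gives

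$$x_j'=ax_j+(1-a)\bar x,\qquad \bar x'=(1+b)\bar x-bx_j,\qquad x_j'-\bar x'=-\alpha(x_j-\bar x). \tag{3}$$

By (2), the numbers $|a|$, $|1-a|$ and $n|b|$ lie in $[c,C]$.

**Definition 2.1.** The principal axes $r_1(S)\ge\dots\ge r_n(S)$ are the singular values of $D(S)=[x_1-\bar x,\dots,x_N-\bar x]$. We put $\pi_m=r_1\cdots r_m$.

**Matrix form.** Let $e\in\mathbb R^N$ be the vector of ones, $W=e^\perp$, and $\hat w_j$ the unit vector in the direction $e_j-e/N$. By [12, Propositions 3.4 and 7.1], the step $(j,\alpha)$ multiplies $D(S)$ from the right by

$$G_j(\alpha)=I-(1+\alpha)\hat w_j\hat w_j^T.$$

A renumbering multiplies it by a permutation matrix. A shrink with coefficient $\sigma$ multiplies it by $\sigma$ and does not change the shape, so we omit shrinks until Corollary 6.2.

Thus $D(S^{(k)})=D(S^{(0)})A_k$, where $A_k$ is the product of the first $k$ matrices. Let $r_1^{(k)}\ge\dots\ge r_n^{(k)}$ be the singular values of $A_k$ on $W$. Then

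$$r_n(S^{(0)})\le r_i(S^{(k)})/r_i^{(k)}\le r_1(S^{(0)}).$$

In the proofs we therefore apply the steps to a regular initial simplex with all axes equal to one, for which $r_i(S^{(k)})=r_i^{(k)}$.

We consider the following two models.

**Assumption 2.2** (Uniform vertex model (U))**.** Iteration $k$ is the step $(J_k,\alpha_k)$, where $\alpha_k$ satisfies (2). There is a filtration $(\mathcal F_k)$ such that $\alpha_k$ is $\mathcal F_k$-measurable, while $J_k$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$ and uniform on $\{1,\dots,N\}$.

In the model (R2) of [12], the types $\tau\in\{{\rm r,e,oc,ic,s}\}$ are independent with probabilities $p_\tau$, and independent of the uniformly chosen vertices; s denotes a shrink. For $p_{\rm s}=0$, this is a special case of (U).

**Assumption 2.3** (Insertion model (R3) of [9, 12])**.** Each iteration performs the step $(N,\alpha)$ and then inserts the new vertex at position $j$. The pairs $(j,\alpha)$ are independent and uniform on

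$$\Omega=\Big(\big(\{1,\dots,N\}\times\{1,\tfrac12,-\tfrac12\}\big)\setminus\{(N,1)\}\Big)\cup\{(1,2)\}.$$

We analyse (R3) by reversing time, as is customary for the top-to-random shuffle (cf. [1]). In the *reversed model*, the pairs $(j,\alpha)$ are again independent and uniform on $\Omega$, but an iteration performs the step $(j,\alpha)$ and then moves the new vertex to position $N$.

**Lemma 2.4** (Reversal)**.** *For each $k$, the vector $(r_i^{(k)})_i$ has the same law in (R3) and in the reversed model.*

*Proof.* The factors in (R3) are $G_N(\alpha)P_j$ with $P_j=[e_1,\dots,e_{j-1},e_N,e_j,\dots,e_n]$. Since $P_je_j=e_N$, we have $(G_N(\alpha)P_j)^T=G_j(\alpha)P_j^T$, which is a factor of the reversed model. Transposition preserves singular values, and reversing independent, identically distributed factors preserves their joint law. □

The *dual* of a run is obtained by replacing every coefficient $\alpha$ by $1/\alpha$. Its coefficients satisfy (2) with $M^2$ in place of $M$.

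**Lemma 2.5** (Duality)**.** *The $i$th singular value of the dual run is $1/r_{N-i}^{(k)}$.*

*Proof.* The matrix $G_j(\alpha)$ is symmetric with inverse $G_j(1/\alpha)$, and permutation matrices are orthogonal. Hence the dual product is $A_k^{-T}$. □

## 3 Face sums

The moment of inertia is a multiple of the sum of the squared edge lengths. We replace edges by $m$-dimensional faces and the exponent $2$ by an exponent $\beta\le1$. Write

$$\operatorname{vol}(y_0,\dots,y_m)=\|(y_1-y_0)\wedge\dots\wedge(y_m-y_0)\|$$

for $m!$ times the volume of the simplex with these vertices, and $x_B=(x_i)_{i\in B}$.

**Definition 3.1.** Let $1\le m\le n$ and $0<\beta\le1$. For an $m$-element set $T\subset\{1,\dots,N\}$ let $v_T(y)=\operatorname{vol}(x_T,y)^\beta$. The *face sum* and the *centroid sum* are

$$F=\sum_{|B|=m+1}\operatorname{vol}(x_B)^\beta,\qquad H=\sum_{|T|=m}v_T(\bar x).$$

We write $F_j$ and $H_j$ for the sums over those sets that contain $j$.

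Both $F$ and $H$ are positive and invariant under renumbering, and

$$\sum_jF_j=(m+1)F,\qquad\sum_jH_j=mH. \tag{4}$$

The wedge product is affine in each point, and $t\mapsto t^\beta$ is subadditive. Hence, for all real $t$,

$$\big|v_T((1-t)y+t\tilde y)-|1-t|^\beta v_T(y)\big|\le|t|^\beta v_T(\tilde y). \tag{5}$$

The next lemma shows that face sums measure the product of the $m$ longest axes.

**Lemma 3.2.** *We have $H\le NF$. If $F\le Z\le F+N^2H$, then*

$$\pi_m^\beta\le Z\le N^{3m+4}\pi_m^\beta.$$

*Proof.* Subadditivity gives $v_T(\bar x)\le\sum_jv_T(x_j)$, and so $H\le(m+1)F\le NF$.

The Gram determinant of the vectors $(y_i,R)\in\mathbb R^{n+1}$ is

$$\det\big(\langle y_i,y_l\rangle+R^2\big)_{i,l=0}^m=\|y_0\wedge\dots\wedge y_m\|^2+R^2\operatorname{vol}(y_0,\dots,y_m)^2, \tag{6}$$

as one sees by subtracting the first vector from the others. The matrix $D^TD+R^2ee^T$ has the eigenvalues $r_1^2,\dots,r_n^2,NR^2$. We sum its principal minors of order $m+1$ and compare the coefficients of $R^2$. This gives

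$$\sum_{|B|=m+1}\operatorname{vol}(x_B)^2=N\sum_{|I|=m}\prod_{i\in I}r_i^2\in[\pi_m^2,\,N^{m+1}\pi_m^2].$$

There are at most $N^{m+1}$ sets $B$, so $\pi_m^\beta\le F\le N^{3m}\pi_m^\beta$. Finally, $F\le Z\le N^4F$. □

The following estimates describe the exchange between $F$ and $H$ in one step.

**Lemma 3.3** (One step)**.** *For the step $(j,\alpha)$:*

*(a)* $|F'-F-(|a|^\beta-1)F_j|\le CH$.

*(b)* $F'\ge F+c(H-H_j)-CF_j$.

*(c)* $|H'-H-(|\alpha|^\beta-1)H_j|\le C(H/n+n^{-\beta}F_j)$.

*(d)* $H'\ge cn^{-\beta}F_j-CH$.

*(e) If $Z$ is a function of the simplex with $F\le Z\le F+N^2H$, then $|\log(Z'/Z)|\le CL$.*

*Proof.* By (3), the points $x_j'$ and $\bar x'$ lie on the line through $x_j$ and $\bar x$, at $|\alpha|$ times the previous distance from each other. The terms of $H_j$ are therefore multiplied by $|\alpha|^\beta$, and

$$F'=F-F_j+\sum_{T\not\ni j}v_T(x_j'),\qquad H'=|\alpha|^\beta H_j+\sum_{T\not\ni j}v_T(\bar x'). \tag{7}$$

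Moreover, $\sum_{T\not\ni j}v_T(x_j)=F_j$ and $\sum_{T\not\ni j}v_T(\bar x)=H-H_j$. Insert (3) into (7). Inequality (5) with $(y,\tilde y)=(x_j,\bar x)$ gives (a) and (d). With $(y,\tilde y)=(\bar x,x_j)$, it gives (b) and (c).

By (a) and $H\le NF$, we have $F'\le CNF$. The inverse step $(j,1/\alpha)$ gives $F\le CNF'$. Since $F\le Z\le N^4F$, (e) follows. □

The factor $n^{-\beta}$ in (c) and (d) suggests the exponents in (1). It is the cost of passing a direction from one vertex to another through the centroid. Each of $m$ directions has about $n/m$ vertices available, so cost and choice balance when $n^{1-\beta}=m$. The proofs in Section 5 work just on either side of this balance.

## 4 A Minkowski inequality for face sums

For a lower bound we must show that cancellations do not destroy the growth of $F$. We use the following result [2, Corollary 1.8]; see [5] for the general theory.

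> If $\Gamma$ is positive semidefinite, $d\ge1$ and $0<t\le1$, then the polynomial $\sum_{|B|=d}(\det\Gamma_B)^t\prod_{i\in B}z_i$ is log-concave on the positive orthant or identically zero.

Here $\Gamma_B$ is a principal submatrix. In [2], log-concavity is stated at the vector of ones. Rescaling the rows and columns of $\Gamma$ gives it at every positive point.

**Theorem 4.1** (Mean growth of face sums)**.** *Fix $\alpha$, and let $F^{[j]}$ be the face sum after the step $(j,\alpha)$. With $\tilde\beta=m\beta/(m+1)$, we have*

$$\sum_{j=1}^N(F^{[j]}-F)\ge(m+1)(|a|^{\tilde\beta}-1)F-m|1-a|^\beta H.$$

*Proof.* Put $d=m+1$ and $x_{N+j}=ax_j+(1-a)\bar x$ for $j\le N$. Consider

$$g(z)=\sum_{B\subset\{1,\dots,2N\},\,|B|=d}\operatorname{vol}(x_B)^\beta\prod_{i\in B}z_i.$$

Apply the quoted result to $\Gamma=(\langle x_i,x_l\rangle+R^2)_{i,l\le2N}$ with exponent $\beta/2$, divide by $R^\beta$, and let $R\to\infty$. By (6), $g$ is log-concave on the positive orthant. Hence $g^{1/d}$ is quasi-concave and homogeneous of degree one, and therefore superadditive. By continuity, this holds on the closed orthant.

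We now argue as in the classical derivation of Minkowski's first inequality from the Brunn–Minkowski inequality. The points $x_{N+j}$ form a homothetic copy of $S$, so $g(e,0)=F$ and $g(0,e)=|a|^{m\beta}F$. Thus

$$g(e,te)\ge F\,(1+t|a|^{\tilde\beta})^d\qquad(t\ge0),$$

with equality at $t=0$. Comparing derivatives at $t=0$ yields

$$\sum_{j=1}^N\sum_{|T|=m}v_T(x_{N+j})\ge(m+1)|a|^{\tilde\beta}F.$$

If $j\in T$, then $v_T(x_j)=0$, and (5) gives $v_T(x_{N+j})=|1-a|^\beta v_T(\bar x)$. These terms sum to $m|1-a|^\beta H$. Subtracting them and using (4) and (7) proves the claim. □

## 5 Fractional-moment bounds

The results of this section hold for (U), for the reversed model, and for their duals.

In (U) and its dual, let $\nu_l$ be the point mass at the coefficient of iteration $l$. In the reversed model and its dual, let $\nu_l$ be uniform on $\{1,\pm\frac12\}$ and $\{1,\pm2\}$, respectively. Define

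$$\psi_l(\beta)=\int(|\alpha|^\beta-1)\,d\nu_l(\alpha),\qquad h_k(\beta)=\frac1{k\beta}\sum_{l<k}\psi_l(\beta),$$

with the continuous extension at $\beta=0$. Since

$$\frac{|\alpha|^\beta-1}{\beta}=\int_0^{\log|\alpha|}\exp(\beta t)\,dt, \tag{8}$$

we have $|h_k|\le C$ and $0\le h_k'\le C$ on $[-2,2]$.

For a single iteration we drop the index $l$. We write $\mathrm E$ for the expectation given the past, and $\mathrm E^0$ for the expectation when $j$ is uniform and $\alpha$ is independent of $j$ with law $\nu$. The two laws agree in (U). In the reversed model they differ by moving the mass $1/(3N)$ from one pair to another. Hence, for a scalar or vector function $X(j,\alpha)$,

$$N\,|\mathrm EX-\mathrm E^0X|\le\max|X|. \tag{9}$$

Fix $k\ge nL^8$ and put

$$\ell_i=\frac Nk\log r_i^{(k)},\qquad\bar\ell_m=\frac1m\sum_{i\le m}\ell_i,\qquad t_k=\frac{k}{NL^6}.$$

We call an event *likely* if its probability is at least $1-\exp(-t_k)$. By Markov's inequality, it is likely that a positive supermartingale at time $k$ is at most $\exp(t_k)$ times its initial value.

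### 5.1 Upper bounds

**Proposition 5.1.** *Let $L^4\le m\le n$, and define $\beta$ by $n^{1-\beta}=mL^{-4}$. Then it is likely that $\bar\ell_m\le h_k(\beta)+C/L$.*

*Proof.* We have $1/L\le\beta\le1$. Let $\theta=n^\beta L^{-2}$ and $Z=F+\theta H$. Then $1\le\theta\le n$ and $N/\theta\le2mL^{-2}$. Lemma 3.3(a),(c) and (4) give

$$
\begin{aligned}
N\,\mathrm E^0(Z'-Z)&\le(m+1)\big(\psi(\beta)+C/n+CL^{-2}\big)F+\big(m\psi(\beta)+CN/\theta+C\big)\theta H\\
&\le m\big(\psi(\beta)+CL^{-2}\big)Z.
\end{aligned}
$$

They also give $|Z'-Z|\le CZ$. By (9) and $mL^{-2}\ge1$, the estimate therefore holds for $\mathrm E$ as well. Thus

$$Z_k\exp\Big(-\frac mN\sum_{l<k}\big(\psi_l(\beta)+CL^{-2}\big)\Big)$$

is a supermartingale. By Lemma 3.2, it is likely that

$$\beta\log\pi_m(S^{(k)})\le\frac{mk}{N}\big(\beta h_k(\beta)+CL^{-2}\big)+t_k+CmL.$$

Division by $\beta mk/N$ proves the claim. □

For the first $L^4$ axes we use an exponent slightly larger than one.

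**Proposition 5.2.** *Let $q=1+2\delta$. Then it is likely that $\ell_1\le h_k(q)+C/L$.*

*Proof.* For $1<q\le2$ and vectors $y,w$, we have

$$\|y+w\|^q\le\|y\|^q+q\|y\|^{q-2}\langle y,w\rangle+6\|w\|^q,$$

where the middle term is zero for $y=0$. For $\|w\|\le\|y\|$, this follows from the concavity of $t^{q/2}$. Otherwise the left side is at most $4\|w\|^q$, and the middle term is at least $-2\|w\|^q$.

Let $y_i=x_i-\bar x$ and $Y=\sum_iz_i\|y_i\|^q$. We take $z_i=1$ in (U) and its dual, and $z_i=1+7i^{-1/4}$ in the reversed model and its dual. In the latter two models, the vertex at position $i\ne j$ moves to position $i'=i-\mathbf 1_{j<i}$; in the former two, put $i'=i$. By (3), $y_j$ becomes $-\alpha y_j$ and every other $y_i$ becomes $y_i+by_j$. Hence

$$Y'\le\Big(z_N|\alpha|^q\|y_j\|^q+\sum_{i\ne j}z_{i'}\|y_i\|^q\Big)+q\sum_{i\ne j}z_{i'}\|y_i\|^{q-2}\langle y_i,by_j\rangle+Cn^{1-q}\|y_j\|^q. \tag{10}$$

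*The first term.* Write its expectation as $\sum_i(z_i+d_i/N)\|y_i\|^q$. In (U) and its dual, $d_i=\psi(q)$. In the other two models, let $\mu=1+\psi(q)\ge\frac12$. The definition of $\Omega$ gives

$$d_i=\mu z_N-z_i+(i-\tfrac23)(z_{i-1}-z_i)\quad(2\le i\le N),\qquad d_1\le\mu z_N-z_1+\tfrac13(4z_N-z_1).$$

We have $z_{i-1}-z_i\le(z_i-1)/(4(i-1))$ and $4z_N\le8=z_1$. Therefore, for every $i$,

$$d_i\le\mu z_N-z_i+\tfrac12(z_i-1)\le\psi(q)z_i+Cn^{-1/4}.$$

*The second term.* We use

$$z_{i'}\mathbf 1_{j\ne i}=z_i-z_i\mathbf 1_{j=i}+(z_{i-1}-z_i)\mathbf 1_{j<i}.$$

Multiplied by $by_j$, each of the three summands has an expectation of norm at most $Cn^{-2}\max_l\|y_l\|$. For the first, this follows from $\sum_jy_j=0$ and (9). For the others, it follows from $\mathrm P(j=i)\le C/n$ and $(z_{i-1}-z_i)\mathrm P(j<i)\le C/n$. By Hölder's inequality, $\max_l\|y_l\|\sum_i\|y_i\|^{q-1}\le N^{1/q}Y$. So the second term has expectation at most $Cn^{1/q-2}Y$.

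The third term of (10) has expectation at most $Cn^{-q}Y$. Since $n^{1-q}\le n^{1/q-1}\le1/L$, we obtain

$$\mathrm EY'\le\Big(1+\frac{\psi(q)+C/L}{N}\Big)Y.$$

Now $r_1^q\le Y\le8Nr_1^q$, and the supermartingale argument of Proposition 5.1 applies. □

### 5.2 The lower bound

Theorem 4.1 bounds the growth of the mean of $F$. Passing to $\log F$ causes a loss when a single vertex carries a large share of $F$. By Lemma 3.3(d), however, replacing such a vertex makes $H$ large, and by Lemma 3.3(b), a large $H$ makes $F$ grow quickly. The Lyapunov function in the next proof captures this compensation.

**Proposition 5.3.** *Let $L^4\le m\le nL^{-12}$. Define $\beta$ by $n^{1-\beta}=mL^6$, and let $\tilde\beta=m\beta/(m+1)$. Then it is likely that $\bar\ell_m\ge h_k(\tilde\beta)-C/L$.*

*Proof.* Again $1/L\le\beta\le1$. Let $\theta=n^\beta L^2$, so that

$$L^8\le\theta\le N^2,\qquad mL^4\le N/\theta\le2mL^4,\qquad N/\theta^2\le2mL^{-4}. \tag{11}$$

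Define

$$Z=\max\{F,\theta H\},\qquad\Psi=\log F+\log Z,\qquad\phi_j=F_j/F,\qquad\eta_j=H_j/H.$$

The shares $\phi_j,\eta_j\in[0,1]$ sum to $m+1$ and $m$, respectively. We construct, for each simplex, a function $\xi(j,\alpha)\le\Psi'-\Psi$ with

$$|\xi|\le CL^3,\qquad N\,\mathrm E\xi^2\le CmL^6,\qquad N\,\mathrm E\xi\ge2(m+1)\psi(\tilde\beta)-CmL^{-2}. \tag{12}$$

*Case 1: $\theta H\le F$.* Let $u=F'/F-1$. Then

$$\Psi'-\Psi=2\log(1+u)+\log\max\{1,\theta H'/F'\}. \tag{13}$$

By Lemma 3.3(a), $|u-(|a|^\beta-1)\phi_j|\le C/\theta$. Hence $|u|\le C(\phi_j+1/\theta)$ and $c\le1+u\le C$. It follows that, for a constant $C_1$,

$$2\log(1+u)\ge2u-C_1(\phi_j^2+\theta^{-2}).$$

By Lemma 3.3(d), $\theta H'\ge(cL^2\phi_j-C)F$. Since $F'\le CF$, there is a constant $C_2$ such that the last term of (13) is at least $C_1\ge C_1\phi_j^2$ whenever $\phi_j\ge C_2L^{-2}$. For the remaining $j$, that term is nonnegative and $\phi_j^2\le C_2L^{-2}\phi_j$. We may therefore take

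$$\xi=2u-C_1\theta^{-2}-C_1C_2L^{-2}\phi_j.$$

Then $|\xi|\le C(\phi_j+1/\theta)\le C$, and (11) gives $N\,\mathrm E^0\xi^2\le Cm$. By Theorem 4.1,

$$N\,\mathrm E^0u\ge(m+1)\big(\psi(\tilde\beta)-C/n\big)-Cm/\theta.$$

Together with (11), this proves (12) for $\mathrm E^0$. By (9), passing to $\mathrm E$ costs at most $C\le CmL^{-2}$.

*Case 2: $\theta H>F$.* Put $\rho_j=L^2(\phi_j+\eta_j+1/n)$. Lemma 3.3(b),(c) give

$$\frac{F'}F\ge1+\frac c\theta(1-\eta_j)-C\phi_j\ge1+\frac c\theta-C\rho_j,\qquad\frac{Z'}Z\ge\frac{H'}H\ge1-C\rho_j.$$

If $\rho_j$ is below a sufficiently small constant, taking logarithms yields $\Psi'-\Psi\ge c/\theta-C\rho_j$. Otherwise we use $\Psi'-\Psi\ge-CL$ from Lemma 3.3(e). In both cases we may take

$$\xi=c/\theta-CL\rho_j.$$

By (9) and (11), the first two bounds of (12) hold, and $N\,\mathrm E\xi\ge cmL^4-CmL^3$. For large $n$, this implies the third.

*Conclusion.* Let $s=L^{-8}$. Since $s|\xi|\le1$, (12) gives

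$$\mathrm E\exp\big(-s(\Psi'-\Psi)\big)\le1-s\,\mathrm E\xi+s^2\,\mathrm E\xi^2\le\exp\Big(-\frac sN\big(2(m+1)\psi(\tilde\beta)-CmL^{-2}\big)\Big).$$

We apply Markov's inequality to the corresponding supermartingale and use $(m+1)\tilde\beta=m\beta$. It is then likely that

$$\Psi_k-\Psi_0\ge\frac{mk}N\big(2\beta h_k(\tilde\beta)-CL^{-2}\big)-\frac{t_k}s.$$

Here $t_k/s=kL^2/N\le mkL^{-2}/N$. By Lemma 3.2, $\Psi_0\ge0$ and $\Psi_k\le2\beta\log\pi_m(S^{(k)})+CmL$. Division by $2\beta mk/N$ completes the proof. □

## 6 The growth rates of all axes

We now pass from products of axes to individual axes.

**Theorem 6.1** (Shape of the simplex)**.** *For every $M\ge2$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $k\ge n\log^8n$, and put*

$$h_k(\beta)=\frac1k\sum_{l<k}\frac{|\alpha_l|^\beta-1}{\beta}\quad\text{in (U)},\qquad h_k(\beta)=\frac23\cdot\frac{2^{-\beta}-1}{\beta}\quad\text{in (R3)}.$$

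*Then, with probability at least $1-\exp(-k/(n\log^7n))$,*

$$\max_{1\le i\le n}\Big|\frac nk\log r_i^{(k)}-h_k(\beta_i)\Big|\le C\,\frac{\log\log n}{\log n},$$

*where $\beta_i$ is as in (1).*

*Proof.* By Lemma 2.4, we may replace (R3) by the reversed model. The function $h_k$ is then the one from Section 5. We work on the event that the bounds of Propositions 5.1–5.3 hold for all admissible $m$, both for the run and for its dual. Its complement has probability at most $5n\exp(-t_k)\le\exp(-k/(nL^7))$.

Let $\omega_i=1-(\log i)/L$. The arguments of $h_k$ in Propositions 5.1 and 5.3 equal $\omega_m+O(\delta)$. We use $\ell_i\le\bar\ell_i$ for $i\ge L^4$ and $\ell_i\le\ell_1$ for $i<L^4$. This gives the upper bound in

$$h_k(-\omega_{N-i})-C\delta\le\ell_i\le h_k(\omega_i)+C\delta\qquad(1\le i\le n). \tag{14}$$

The lower bound is the same estimate for the dual run, since duality replaces $\ell_i$ by $-\ell_{N-i}$ and $h_k(\beta)$ by $-h_k(-\beta)$. In particular, $|\ell_i|\le C$.

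Since $\beta_{N-i}=-\beta_i$, duality allows us to assume $i\le N/2$. Then $\beta_i=\omega_i+O(1/L)$, and (14) gives $\ell_i\le h_k(\beta_i)+C\delta$.

If $i>nL^{-17}$, then $\beta_i$ and $\omega_{N-i}$ are both $O(\delta)$, so (14) also gives the matching lower bound. If $i\le nL^{-17}$, let $m=i\lceil L^4\rceil$. Proposition 5.3 applies to this $m$, and $\omega_m=\beta_i+O(\delta)$. Therefore

$$h_k(\beta_i)-C\delta\le\bar\ell_m\le\frac im\ell_1+\Big(1-\frac im\Big)\ell_i\le\ell_i+CL^{-4}.$$

Finally, replacing $N$ by $n$ in the definition of $\ell_i$ changes it by $O(1/n)$. □

In (R2) and (R3), the limits $\lambda_i$ exist almost surely and are deterministic, by the Furstenberg–Kesten theorem [8] applied to exterior powers.

**Corollary 6.2** (Lyapunov spectrum)**.** *In (R2), with non-shrink coefficients satisfying (2) and shrink coefficient $\sigma\in(0,1)$,*

$$\lambda_i=p_{\rm s}\log\sigma+\frac{h(\beta_i)+O(\delta)}n,\qquad h(\beta)=\sum_{\tau\ne\rm s}p_\tau\frac{|\alpha_\tau|^\beta-1}{\beta},$$

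*with an implied constant that depends only on $M$. In (R3), the same formula holds with $p_{\rm s}=0$ and $h(\beta)=\frac23(2^{-\beta}-1)/\beta$.*

*Proof.* The shrinks contribute a scalar factor with rate $p_{\rm s}\log\sigma$. Apply Theorem 6.1 to the sequence of non-shrink steps, and use the Borel–Cantelli lemma and the strong law of large numbers. □

This proves (1), since in (R3) the law of $\alpha$ differs from the uniform law on $\{1,\pm\frac12\}$ by $O(1/n)$.

*Remark 6.3* (Relation to [12]). In (R3), the rates $n\lambda_i$ range asymptotically from $-\frac13$ to $-\frac23$, and almost all of them are close to $-\frac23\log2$. In particular, the almost sure decay rate of $\Phi_k$ per $n$ iterations tends to $\frac23$. The rates for its mean, computed in [12, Table 1] for $n\le500$, are all below $\frac12$.

## 7 Growing axes and lost directions

In this section we consider (R2) without shrinks and write $p_{\rm c}=p_{\rm oc}+p_{\rm ic}$. In the three corollaries, the coefficients satisfy (2), the coefficients and frequencies do not depend on $n$, and $|\alpha|\ne1$ with positive probability. Implied constants may depend on these data and on $\beta$.

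**Corollary 7.1** (Counting the axes)**.** *Fix $0<|\beta|<1$, and let $c_n=h(\beta)+O(\delta)$. The number of indices with $n\lambda_i>c_n$ if $\beta>0$, or with $n\lambda_i<c_n$ if $\beta<0$, is $n^{1-|\beta|}(\log n)^{O(1)}$.*

*Proof.* By (8), $h'$ is bounded below by a positive constant on $[-1,1]$. By Corollary 6.2, $n\lambda_i-c_n$ therefore has the sign of $\beta_i-\beta$ whenever $|\beta_i-\beta|>C\delta$. Finally, $\beta_i>t$ is equivalent to $i<N/(1+n^t)$, and $n^{C\delta}=L^C$. □

For the standard coefficients, this describes the passage from collapse to growth in all directions.

**Corollary 7.2** (Growing axes)**.** *For the standard coefficients and $p_{\rm c},p_{\rm e}>0$, let $\beta^*=\log_2(p_{\rm c}/p_{\rm e})$. For large $n$:*

*(a) If $\beta^*>1$, all exponents are negative.*

*(b) If $0<\beta^*<1$, the number of positive exponents is $n^{1-\beta^*}(\log n)^{O(1)}$.*

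*(c) If $-1<\beta^*<0$, the number of negative exponents is $n^{1+\beta^*}(\log n)^{O(1)}$.*

*(d) If $\beta^*<-1$, all exponents are positive.*

*Proof.* The function $h(\beta)=\beta^{-1}(1-2^{-\beta})(2^\beta p_{\rm e}-p_{\rm c})$ has the sign of $\beta-\beta^*$. Apply Corollaries 6.2 and 7.1. □

We turn to Kelley's hypothesis. In the form used in [12, Theorem 8.3], it reads $\sqrt{\Phi_k}\operatorname{cond}V(S^{(k)})\to0$, where $V(S)=[x_2-x_1,\dots,x_N-x_1]$. The singular values of $V(S)$ agree with the $r_i(S)$ up to factors depending only on $n$. The hypothesis therefore says that $\Phi_k/r_i(S^{(k)})\to0$ for every $i$.

Each of these ratios has a direct meaning. If $\nabla f$ has Lipschitz constant $\Lambda$, Taylor's formula shows that the simplex gradient $\nabla_Sf$ satisfies $\|D^T(\nabla_Sf-\nabla f(\bar x))\|\le\Lambda\Phi/2$. Its error along the $i$th axis is thus at most $\Lambda\Phi/(2r_i)$. We call the axis *lost* if this bound grows exponentially, that is, if $\lambda_i<2\lambda_1$.

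**Corollary 7.3** (Lost axes)**.** *Let $K=\sum_\tau p_\tau(2|\alpha_\tau|+|\alpha_\tau|^{-1}-3)$. Almost surely,*

$$\lim_{k\to\infty}\frac nk\log\big(\sqrt{\Phi_k}\operatorname{cond}V(S^{(k)})\big)=K+O(\delta). \tag{15}$$

*For large $n$:*

*(a) If $K<0$, no axis is lost, and Kelley's hypothesis holds almost surely.*

*(b) If $K>0$ and $2h(1)<h(0)$, the number of lost axes is $n^{1-\kappa}(\log n)^{O(1)}$, where $\kappa\in(0,1)$ solves $h(-\kappa)=2h(1)$.*

*(c) If $2h(1)>h(0)$, all but $o(n)$ axes are lost.*

*Proof.* The limit in (15) is $n(2\lambda_1-\lambda_n)$, and $K=2h(1)-h(-1)$. Corollary 6.2 gives (15) and (a). For (b), apply Corollary 7.1 with $\beta=-\kappa$ and $c_n=2n\lambda_1$. For (c), apply it with $c_n=h(\beta)$ for some $\beta\in(0,1)$ with $h(\beta)<2h(1)$. □

*Remark 7.4* (Choice of the coefficients). For the standard coefficients, $K=\frac32p_{\rm e}$. If $p_{\rm e}>0$, case (b) occurs for

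$$\frac{p_{\rm c}}{p_{\rm e}}>\frac{2-\log2}{1-\log2}\approx4.26,$$

and case (c) occurs below this value. Thus almost all axes can be lost even when the convergence condition $p_{\rm c}>4p_{\rm e}$ of [12] holds.

A contraction with coefficient $\pm\gamma$ contributes $2\gamma+1/\gamma-3$ to $K$. This is negative exactly for $\frac12<\gamma<1$, and it is smallest at $\gamma=1/\sqrt2$. Since Corollary 6.2 is uniform, (15) also covers the coefficients of [11] and [18], for which $\gamma$ tends to $\frac34$ and $\frac7{10}$ and the reflection and expansion coefficients tend to one. They give $K\to-p_{\rm c}/6$ and $K\to-6p_{\rm c}/35$, both close to the optimum $(2\sqrt2-3)p_{\rm c}$. This comparison holds the frequencies fixed, whereas in actual runs they depend on the coefficients.

## 8 Conclusions

For large $n$, one function describes all principal axes of the random Nelder–Mead simplex, both in the uniform vertex model with coefficients satisfying (2) and in the insertion model. It is the mean of $(|\alpha|^\beta-1)/\beta$ on $[-1,1]$. Almost all axes change at the rate prescribed by the volume. For fixed frequencies, the number of axes that deviate from it by a given amount within the range of this function is a fractional power of $n$, up to logarithmic factors. These exceptional axes determine both the size and the conditioning of the simplex.

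Our results do not settle the following questions:

1. the borderline cases $h(1)=0$ and $K=0$, which include convergence in the uniform shrink-free model of the original method [12, Corollary 7.2] and Kelley's hypothesis in (R3);
2. coefficients that depend on the replaced vertex, such as the share-capped expansion of [12], which (U) does not cover;
3. whether deterministic runs of the method show a similar distribution of the axes.
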